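# A Short Proof that $k$-means++ Succeeds on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta_i(P)$ be the optimal cost of clustering a point set $P$ with $i$ centers. A theorem of Jaiswal and Garg [5] states that if $\Delta_{k-1}(P)/\Delta_k(P)$ is at least a suitable constant, then $k$-means++ seeding returns an $O(1)$-approximation with probability $\Omega(1/k)$. It applies to approximate metrics with a centroid property. We give a short, self-contained proof. We analyse a sampler that is forbidden to visit an optimal cluster twice, and show that each of its good runs is at least $1/k$ times as likely under $k$-means++. Separation enters through a single inequality that uses no geometry. The proof does not need the centroid property and works with a smaller separation constant. Under the original hypothesis it also raises the success probability to $\Omega(k^{-1/3})$.

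## 1 Introduction

Let $D:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$ be a distance measure on a domain $\mathcal X$. For finite sets $A,C\subseteq\mathcal X$ with $C\neq\emptyset$, write

$$D(p,C)=\min_{c\in C}D(p,c),\qquad \phi_C(A)=\sum_{p\in A}D(p,C).$$

The $k$-median problem asks, for a finite set $P\subseteq\mathcal X$, for a set $C$ of $k$ *centers* with the least cost $\phi_C(P)$. This least cost is denoted by $\Delta_k(P)$. The $k$-means problem is the case of squared Euclidean distance. We study the $k$-means++ seeding procedure, under the name it has in [5]:

> (**SampAlg**) Draw $x_1$ uniformly from $P$. For $i=1,\dots,k-1$, put $C_i=\{x_1,\dots,x_i\}$ and let $x_{i+1}$ be the point $p\in P$ with probability $D(p,C_i)/\phi_{C_i}(P)$. Return $C_k=\{x_1,\dots,x_k\}$.

*Previous work.* For $k$-means, Arthur and Vassilvitskii [3] proved that the expected approximation ratio of **SampAlg** is $O(\log k)$. The constant has since been improved [9, 8]. Brunsch and Röglin [4] built instances on which a constant ratio has exponentially small probability, so some assumption on the data is needed to do better.

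Ostrovsky et al. [10] introduced the assumption that $\Delta_{k-1}(P)/\Delta_k(P)$ is large, and Ackermann and Blömer [1] studied it for Bregman divergences. Jaiswal and Garg [5] obtained a constant ratio with probability $\Omega(1/k)$ under this assumption. Agarwal, Jaiswal and Pal [2] later considered approximation-stable data.

Recently Rozhoň [11] showed, for $k$-means, that the expected number of centers falling into an already visited optimal cluster is at most $5\sum_{i<k}\Delta_k(P)/\Delta_i(P)$. This gives a positive probability of visiting every cluster when it is below $1$, which constant separation does not guarantee. We know of no earlier proof of the theorem of [5] besides the original.

*Our contribution.* We give a simpler proof of that theorem. It uses only the following two of the three conditions that [5] places on $D$. Throughout, $0<\alpha,\beta\le1$.

**Definition 1 ($\alpha$-approximate symmetry).** *$D$ has this property if $\alpha\cdot D(x,y)\le D(y,x)$ for all $x,y\in\mathcal X$.*

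**Definition 2 ($\beta$-approximate triangle inequality).** *$D$ has this property if $\beta\cdot D(x,z)\le D(x,y)+D(y,z)$ for all $x,y,z\in\mathcal X$.*

**Theorem 1 (Main Theorem).** *Suppose that $D$ has both properties, and let $\rho=\frac{4}{\alpha\beta^2}$. If*

$$\frac{\Delta_{k-1}(P)}{\Delta_k(P)}\ge1+4\rho,\tag{1}$$

*then **SampAlg** returns centers of cost at most $2\rho\cdot\Delta_k(P)$ with probability at least $\frac1{2k}$.*

The main theorem of [5] assumes the centroid property and a ratio of at least $1+32/(\alpha\beta)^4$. The explicit bounds in its proof are an approximation factor of $8/(\alpha\beta)^2$ and a probability of $1/(2k)$. Since $4\rho\le32/(\alpha\beta)^4$ and $2\rho\le8/(\alpha\beta)^2$, Theorem 1 implies that result, constants included. For $k$-means, where $\alpha=1$ and $\beta=1/2$, the required ratio falls from $513$ to $65$. Section 3 shows how the probability improves as the ratio grows.

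*Techniques.* Call an optimal cluster *covered* once a center has been drawn from it. We keep the outline of [5]: covered clusters are cheap, uncovered clusters are expensive, and the factors $\frac{k-i}{k-i+1}$ telescope to $1/k$. Two changes remove most of the work.

The first concerns uncovered clusters. The longest argument in [5], Lemma 5 there, splits each cluster into inner and outer points. It shows by an injection that at least half are inner, and bounds their cost using distances between optimal centers. The centroid property then links those distances to separation. We replace all of this by counting centers. The centers drawn so far, together with the optimal centers of all uncovered clusters but one, number at most $k-1$. They therefore cost at least $\Delta_{k-1}(P)$, and only the omitted cluster can account for so large a cost.

The second concerns conditioning. Lemma 3 of [5] applies one-step estimates conditioned on the event that all draws so far lie in distinct clusters. This step is delicate, because conditioning on later draws changes the distribution of earlier ones. We instead use a sampler that visits distinct clusters by construction, so the one-step estimates apply directly. We then compare it with **SampAlg** one run at a time, by a standard likelihood-ratio argument.

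Several other ingredients are borrowed. Lemma 1 is due to Arthur and Vassilvitskii [3] and was extended to approximate metrics in [5]; we include a condensed form of their proof. Charging a cluster its cost at the moment it is covered appears in [9, 11]. Lemma 7 of Jaiswal, Kumar and Sen [6] and Lemma 4 of [11] bound the total cost of the chosen centers from below by an optimum with fewer than $k$ centers. Adding optimal centers, as one does in analyses of local search [7], lets us bound each uncovered cluster separately, which gains the factor $k-i$.

## 2 Proof of Theorem 1

Write $\Delta_i$ for $\Delta_i(P)$ and $\phi_c$ for $\phi_{\{c\}}$, and put $L=2\rho\Delta_k$. We take $\Delta_k>0$, so that the ratio in (1) is defined; the case $\Delta_k=0$ is treated at the end of the section. We use freely that adding centers never increases a cost.

We start with the one-step estimate.

**Lemma 1.** *Let $A\subseteq P$ be nonempty, let $c\in\mathcal X$, and let $C$ be a finite set of centers. Draw $x\in A$ either (a) uniformly, or (b) with probability $D(x,C)/\phi_C(A)$, where in case (b) $C\ne\emptyset$ and $\phi_C(A)>0$. Then $\mathbf{E}[\phi_{C\cup\{x\}}(A)]\le\rho\cdot\phi_c(A)$.*

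*Proof.* Definitions 1 and 2 give $\alpha\beta\, D(y,x)\le D(y,c)+D(x,c)$. Hence

$$S:=\frac1{|A|}\sum_{x\in A}\phi_x(A)=\frac1{|A|}\sum_{x,y\in A}D(y,x)\le\frac{2}{\alpha\beta}\,\phi_c(A).$$

In case (a) the expectation is at most $S$, which suffices.

In case (b), let $x,y\in A$. We have $\beta D(x,C)\le D(x,y)+D(y,C)$, and $\phi_{C\cup\{x\}}(A)$ is at most both $\phi_C(A)$ and $\phi_x(A)$. So

$$\beta\, D(x,C)\,\phi_{C\cup\{x\}}(A)\le D(x,y)\,\phi_C(A)+D(y,C)\,\phi_x(A).$$

Sum over $x$ and average over $y$. Each term on the right becomes $S\,\phi_C(A)$. Dividing by $\beta\,\phi_C(A)$ bounds the expectation by $2S/\beta\le\rho\,\phi_c(A)$. □

Fix $k$ optimal centers and partition $P$ into their clusters, breaking ties arbitrarily. No cluster is empty, because $\Delta_{k-1}>\Delta_k$. The following sampler is used only in the analysis.

> (**NoRepeat**) Draw $x_1$ uniformly from $P$. For $i=1,\dots,k-1$, let $U_i$ be the union of the optimal clusters containing no point of $C_i=\{x_1,\dots,x_i\}$. Let $x_{i+1}$ be the point $p\in U_i$ with probability $D(p,C_i)/\phi_{C_i}(U_i)$. If this denominator is zero, draw uniformly from $U_i$ instead.

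A *run* is a possible outcome $(x_1,\dots,x_k)$ of **NoRepeat**. Given a run, let $B_i$ be the optimal cluster containing $x_i$, and let $b_i$ be its optimal center. Every cluster occurs exactly once among $B_1,\dots,B_k$, so $\sum_i\phi_{b_i}(B_i)=\Delta_k$. Call the run *good* if

$$\sum_{i=1}^k\phi_{C_i}(B_i)\le L.$$

Since costs only decrease as centers are added, a good run satisfies

$$\phi_{C_i}(B_1\cup\dots\cup B_i)\le L\qquad\text{for }1\le i\le k.\tag{2}$$

In particular, its final cost $\phi_{C_k}(P)$ is at most $L$.

**Lemma 2.** *With probability at least $1/2$, **NoRepeat** produces a good run.*

*Proof.* Given $x_1,\dots,x_{i-1}$ and $B_i$, the point $x_i$ is drawn as in Lemma 1, with $A=B_i$ and $C=C_{i-1}$ (where $C_0=\emptyset$). Thus $\mathbf{E}[\phi_{C_i}(B_i)]\le\rho\,\mathbf{E}[\phi_{b_i}(B_i)]$. Summing over $i$ gives $\mathbf{E}\big[\sum_i\phi_{C_i}(B_i)\big]\le\rho\Delta_k=L/2$. Now apply Markov's inequality. □

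The remaining two lemmas concern one fixed run.

**Lemma 3.** *In a good run, $\phi_{C_i}(B_j)\ge L$ whenever $1\le i<j\le k$.*

*Proof.* The set $C_i\cup\{b_l: l>i,\ l\ne j\}$ has at most $k-1$ centers, so its cost on $P$ is at least $\Delta_{k-1}$. Serve $B_1,\dots,B_i$ and $B_j$ from $C_i$, and serve every other $B_l$ from $b_l$. By (2),

$$\Delta_{k-1}\le L+\phi_{C_i}(B_j)+\Delta_k.\tag{3}$$

Condition (1) says that $\Delta_{k-1}\ge2L+\Delta_k$, and the lemma follows. □

**Lemma 4.** *Every good run is at least $1/k$ times as likely under **SampAlg** as under **NoRepeat**.*

*Proof.* For $1\le i<k$, Lemma 3 gives $\phi_{C_i}(U_i)\ge(k-i)L>0$, while (2) gives $\phi_{C_i}(P\setminus U_i)\le L$. Both samplers choose $x_1$ with probability $1/|P|$. After $x_1,\dots,x_i$, they choose $x_{i+1}$ with probabilities $D(x_{i+1},C_i)/\phi_{C_i}(P)$ and $D(x_{i+1},C_i)/\phi_{C_i}(U_i)$ respectively. The ratio of the two probabilities of the run is therefore

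$$\prod_{i=1}^{k-1}\frac{\phi_{C_i}(U_i)}{\phi_{C_i}(U_i)+\phi_{C_i}(P\setminus U_i)}\ \ge\ \prod_{i=1}^{k-1}\frac{k-i}{k-i+1}=\frac1k.\tag{4}$$

□

Summing Lemma 4 over all good runs and using Lemma 2, we find that **SampAlg** produces a good run with probability at least $1/(2k)$. A good run has cost at most $L=2\rho\Delta_k$. This proves Theorem 1. □

*Remark.* If (1) is read as allowing $\Delta_k=0<\Delta_{k-1}$, the argument still applies. The expectation in the proof of Lemma 2 is then zero, so every run is good. Inequality (3) gives $\phi_{C_i}(U_i)>0$, and by (2) each factor on the left of (4) equals $1$. So **SampAlg** has cost $0$ with probability $1$.

## 3 Analysis of SampAlg for other separation constants

The value of the constant in (1) was not used until after (3). Keeping it as a parameter gives the following bound.

**Theorem 2.** *Let $D$ and $\rho$ be as in Theorem 1. Suppose that $\Delta_{k-1}(P)/\Delta_k(P)\ge1+\gamma$ with $\gamma>2\rho$, and put $\theta=\frac{2\rho}{\gamma-2\rho}$. Then **SampAlg** returns centers of cost at most $2\rho\cdot\Delta_k(P)$ with probability at least $\frac12(ek)^{-\theta}$.*

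*Proof.* In a good run, (3) now gives $\phi_{C_i}(B_j)\ge(\gamma-2\rho)\Delta_k=L/\theta$ for $i<j$. The $i$-th factor on the left of (4) is therefore at least

$$\Big(1+\frac{\theta}{k-i}\Big)^{-1}\ge e^{-\theta/(k-i)}.$$

Since $\sum_{i=1}^{k-1}\frac1{k-i}\le1+\ln k$, the product is at least $(ek)^{-\theta}$. Sum over the good runs and apply Lemma 2. □

The value $\gamma=32/(\alpha\beta)^4$ of [5] is at least $8\rho$. It gives $\theta\le1/3$, and hence success probability $\Omega(k^{-1/3})$. For $k$-means we have $\gamma=512$ and $\rho=16$, so the probability is $\Omega(k^{-1/15})$.

## 4 Conclusions and Open Problems

The theorem of Jaiswal and Garg follows from the standard one-step estimate, one comparison with a solution of at most $k-1$ centers, and a telescoping likelihood ratio. The properties of $D$ are used only in Lemma 1. Any better constant in that lemma can therefore replace $\rho$ in both theorems. We leave two questions.

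- Jaiswal and Garg ask how **SampAlg** behaves below their separation threshold. Theorem 2 covers every constant $\gamma>2\rho$. Is there an equally short argument giving a constant ratio with inverse-polynomial probability for every constant $\gamma>0$?
- For given $\alpha$, $\beta$ and $\gamma$, what is the best exponent of $k$ in the probability of a constant-factor approximation?
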